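# Necessary and Sufficient Conditions for Asymptotically Optimal Quickest Change Detection in Multistream Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several data streams, with arbitrary dependence within and between them, undergo a change at a random time. Neither the affected streams nor the post-change parameter are known. Tartakovsky (2018) proved that a double-mixture Shiryaev rule minimizes the first $r$ moments of the detection delay to first order, under a condition of $r$-complete convergence type on the log-likelihood ratio. We replace his sufficient conditions by necessary and sufficient ones. For a prior with a tail exponent and some finite positive moment, his optimality relation holds for some family of rules if and only if it holds for a double-mixture rule with a deterministic deadline. This in turn is equivalent to a weak law of large numbers together with one explicit tail condition. The parameter set is arbitrary. For priors with exponential tails the tail condition is void, so the weak law alone gives optimality for all moments. We also find the minimal delay for priors without a tail exponent, and for models in which the normalized log-likelihood ratio converges only in distribution.

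## 1. Introduction

In many monitoring problems the normal behavior of a system is well understood, while the location and size of a disturbance are not. A standard response is to average the likelihood ratio over the unknown quantities and to raise an alarm when the posterior odds of a change become large. We ask exactly when such a rule is asymptotically optimal, and whether a rule of another kind can succeed where all mixtures fail.

For independent observations with known distributions and a geometric prior, Shiryaev [9] solved the Bayesian problem. Lai [2] treated dependent data under conditions that hold uniformly over the observed past. Tartakovsky and Veeravalli [14] obtained optimality for moments of the delay from $r$-quick convergence of the normalized log-likelihood ratio (LLR). Tartakovsky relaxed this to $r$-complete convergence [10], and then covered unknown post-change parameters [11] and multiple streams [12]. Nonlinear growth of the LLR, with a deterministic limit, was studied by Liang, Tartakovsky and Veeravalli [5] and by Tartakovsky and Spivak [13]. All these conditions are sufficient ones. The closest characterization known to us is due to Ramdas [7]. It allows a composite pre-change hypothesis, but concerns i.i.d. data and the mean delay under a non-Bayesian constraint.

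Our main result, Theorem 5.1, turns the main theorem of [12] (also numbered 5.1) into an equivalence, for both conditional and average risks. The resulting conditions are strictly weaker than those of [12]. In a stationary ergodic example where $r$-complete convergence fails for every $r\ge1$, they give the exact range of moments for which the lower bound is attainable. A second result, Theorem 6.1, extends the direct statement of [12], for the unmodified rule, to general priors and random information rates.

The converse draws on three existing ideas. Ram and Ramdas [6] pass from optimal sequential tests to optimally growing test statistics. Ryabko [8] shows that, on a finite alphabet, a countable Bayes mixture matches the asymptotic log-loss of any predictor. Our Lemma A.1 is an approximate form of the reverse information projection inequality of Li [4]; see also [3]. The lower bounds use a change of measure as in [2, 14], applied at a fixed time in the manner of the information-spectrum method [15].

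Section 2 describes the model and the rules, and Section 3 states the problem and the conditions. Lower bounds are derived in Section 4 and the characterization in Section 5. Section 6 treats general priors and random rates. Examples and remarks follow in Sections 7 and 8. Technical proofs are collected in the Appendix.

## 2. The multistream model and mixture detection procedures

### 2.1. The model

Vectors $\mathbf X(n)=(X_1(n),\dots,X_N(n))$ are observed for $n\ge1$. Let $\mathcal F_n$ be generated by the first $n$ of them and by an independent uniform variable, so that rules may be randomized. A rule is a stopping time $T$ with values in $\{1,2,\dots,\infty\}$.

An alternative is a pair $a=(\mathcal B,\theta)\in\mathcal A=\mathcal P\times\Theta$. Here $\mathcal P$ is a class of subsets of $\{1,\dots,N\}$, $\mathcal B$ is the set of affected streams, and $\Theta$ is any set. Let $\mathsf P_\infty$ be the law without a change, and $\mathsf P_{k,a}$ the law when the change point is $\nu=k\ge0$. We assume only that $\mathsf P_{k,a}$ agrees with $\mathsf P_\infty$ on $\mathcal F_k$ and has a density $L_a(k,n)$ with respect to it on $\mathcal F_n$ for $n>k$.

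The prior is $\pi_k=\mathsf P(\nu=k)>0$, $k\ge0$. A change preceding the observations is counted as $\nu=0$. Put
$$\Pi_n=\sum_{k\ge n}\pi_k,\qquad \Pi_\infty=0,\qquad h(n)=-\log\Pi_n,\qquad d(x)=\min\{n:h(n)\ge x\}.$$
The probability of false alarm is $\mathsf{PFA}(T)=\sum_k\pi_k\mathsf P_\infty(T\le k)=\mathsf E_\infty\Pi_T$. Write $\mathbb C(\alpha)=\{T:\mathsf{PFA}(T)\le\alpha\}$ and $b=|\log\alpha|$. Since $\Pi_T\ge\Pi_n$ on $\{T\le n\}$,
$$\mathsf P_\infty(T\le n)\le\alpha e^{h(n)},\qquad T\in\mathbb C(\alpha).\tag{2.1}$$

### 2.2. Double-mixture procedures

Fix positive weights $p_{\mathcal B}$ with sum one. A mixing measure is a probability $W$ on $\Theta$. If $W$ is not countably supported, the densities are assumed jointly measurable. Define
$$\Lambda_W(k,n)=\sum_{\mathcal B\in\mathcal P}p_{\mathcal B}\int L_{\mathcal B,\theta}(k,n)\,\mathrm dW(\theta),\qquad S_W(n)=\frac1{\Pi_n}\sum_{k<n}\pi_k\Lambda_W(k,n).$$
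The rule of [12] and its version with a deadline are
$$T_A^W=\inf\{n\ge1:S_W(n)\ge A\},\qquad \widehat T^W_\alpha=\min\{T^W_{2/\alpha},\,d(b+\log2)\}.$$
The first assertion below is Lemma 5.1 of [12].

**Lemma 2.1.** *We have $\mathsf{PFA}(T_A^W)\le1/(1+A)$ and $\widehat T^W_\alpha\in\mathbb C(\alpha)$.*

*Proof.* The process $\Lambda_W(k,\cdot)$ is a nonnegative $\mathsf P_\infty$-martingale equal to one at time $k$. Hence, for $T=T_A^W$,
$$A\,\mathsf E_\infty\Pi_T\le\sum_k\pi_k\mathsf E_\infty[\Lambda_W(k,T);k<T<\infty]\le\sum_k\pi_k\mathsf P_\infty(T>k)=1-\mathsf{PFA}(T).$$
The second assertion follows from $\mathsf{PFA}(\min\{T,T'\})\le\mathsf{PFA}(T)+\mathsf{PFA}(T')$. ∎

Suppressing $a$ and $W$, we write
$$\lambda_{k,n}=\log L_a(k,k+n),\qquad \ell_{k,n}=\log\Lambda_W(k,k+n).$$
Keeping one term of $S_W(k+n)$ gives
$$\{T_A^W>k+n\}\subset\{\ell_{k,n}+h(k+n)<\log A+|\log\pi_k|\}.\tag{2.2}$$
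A change of measure gives
$$\mathsf P_{k,a}(\ell_{k,n}\ge\lambda_{k,n}+t)\le e^{-t}\,\mathsf E_\infty\Lambda_W(k,k+n)=e^{-t}.\tag{2.3}$$

## 3. The optimality problem and the conditions

Let $w$ be either a point mass $\delta_k$ or the prior $\pi$. Under $\mathsf P_{w,a}$ the change point has law $w$, and given $\nu=k$ the data have law $\mathsf P_{k,a}$. The risk
$$\mathcal R^m_{w,a}(T)=\mathsf E_{w,a}[(T-\nu)^m\mid T>\nu]$$
is the conditional risk of [12] if $w=\delta_k$, and the average risk if $w=\pi$. The main theorem uses the following condition on the prior.

**CP.** *The prior does not depend on $\alpha$, $h(n)/n\to\mu\in[0,\infty)$, and $\sum_kk^s\pi_k<\infty$ for some $s>0$.*

The moment assumption is automatic if $\mu>0$. By Markov's inequality it provides a constant $\kappa>0$ such that
$$d(x)\le e^{\kappa x},\qquad x\ge1.\tag{3.1}$$
For a fixed prior, $\mathsf P_{w,a}(T\le\nu)\to0$ uniformly over $T\in\mathbb C(\alpha)$ as $\alpha\to0$. The conditioning in the risk therefore does not affect first-order asymptotics.

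Fix numbers $I_a\in(0,\infty)$ and put $c_a=1/(I_a+\mu)$. Let $r>0$. We call a family $T_\alpha\in\mathbb C(\alpha)$ **$r$-optimal at $(w,a)$** if, as $\alpha\to0$,
$$\inf_{T\in\mathbb C(\alpha)}\mathcal R^m_{w,a}(T)\sim\Big(\frac{|\log\alpha|}{I_a+\mu}\Big)^m\sim\mathcal R^m_{w,a}(T_\alpha)\quad\text{for all }0<m\le r.\tag{3.2}$$
This is the conclusion of Theorem 5.1 of [12]. Our conditions at $(w,a)$ are the following, where $j$ and $K$ range over the positive integers.

**D1.** *Both $\lambda_{\nu,n}/n$ and $\ell_{\nu,n}/n$ converge to $I_a$ in $\mathsf P_{w,a}$-probability.*

**D2.**
$$\lim_{K\to\infty}\limsup_{j\to\infty}\ \frac1{j^r}\sum_{n\ge Kj}n^{r-1}\,\mathsf P_{w,a}\big(\ell_{\nu,n}<j,\ h(\nu+n)<j\big)=0.$$

For comparison, condition $\mathbf C_1$ of [12] consists of the weak law for $\lambda_{k,n}$ and a bound on its running maximum. Condition $\mathbf C_2$ asks that $r\ge1$ and that, for each $\varepsilon>0$, some neighborhood $\Gamma$ of $\theta$ with $W(\Gamma)>0$ satisfy
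$$\sum_nn^{r-1}\sup_k\mathsf P_{k,a}\Big(\inf_{\vartheta\in\Gamma}\log L_{\mathcal B,\vartheta}(k,k+n)<(I_a-\varepsilon)n\Big)<\infty.$$
Since $\ell_{k,n}$ is at least this infimum plus $\log(p_{\mathcal B}W(\Gamma))$, condition $\mathbf C_2$ implies
$$\sum_nn^{r-1}\sup_k\mathsf P_{k,a}\big(\ell_{k,n}<(I_a-2\varepsilon)n\big)<\infty.\tag{3.3}$$
Together with (2.3), this shows that $\mathbf C_1$ and $\mathbf C_2$ imply D1 and D2. They in fact make the sum in D2 tend to zero before it is divided by $j^r$.

Throughout, $C$ denotes finite constants that may change between occurrences. With $\Delta_n=(n+1)^m-n^m$, which is of order $n^{m-1}$, we often use the identity
$$\mathsf E(Z^m-L^m)^+=\sum_{n\ge L}\Delta_n\mathsf P(Z>n)\tag{3.4}$$
for integer-valued $Z\ge0$ and integers $L\ge0$.

## 4. Asymptotic lower bounds for moments of the delay

**Lemma 4.1.** *For $T\in\mathbb C(\alpha)$, $k\ge0$, $n\ge1$ and real $z$,*
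$$\mathsf P_{k,a}(T>k+n)\ge\mathsf P_{k,a}(\lambda_{k,n}<z)-\alpha e^{z+h(k+n)},\tag{4.1}$$
$$\mathsf P_{k,a}(T>k+n)\ge\mathsf P_{k,a}(\lambda_{k,n}<z)-\mathsf P_\infty(T\le k)-e^z\mathsf P_\infty(k<T\le k+n).\tag{4.2}$$

*Proof.* For $F\in\mathcal F_{k+n}$ we have $\mathsf P_{k,a}(F,\lambda_{k,n}<z)\le e^z\mathsf P_\infty(F)$. For (4.1), take $F=\{T\le k+n\}$ and use (2.1). For (4.2), take $F=\{k<T\le k+n\}$ and use $\mathsf P_{k,a}(T\le k)=\mathsf P_\infty(T\le k)$. ∎

It follows that the lower bound of [12] needs no condition on the running maximum of the LLR.

**Theorem 4.1.** *Let the prior be fixed, with $h(n)/n\to\mu$, and let $\lambda_{\nu,n}/n\to I_a$ in $\mathsf P_{w,a}$-probability. Then for every $m>0$,*
$$\liminf_{\alpha\to0}\ b^{-m}\inf_{T\in\mathbb C(\alpha)}\mathcal R^m_{w,a}(T)\ge c_a^m.$$

*Proof.* Let $0<t<c_a$ and choose $\varepsilon>0$ with $t(I_a+\mu+\varepsilon)<1$. Apply (4.1) with $n=\lfloor tb\rfloor$ and $z=(I_a+\varepsilon)n$. For each $k$ with $w_k>0$ this gives $\inf_T\mathsf P_{k,a}(T>k+n)\to1$. Since
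$$\mathcal R^m_{w,a}(T)\ge n^m\sum_kw_k\mathsf P_{k,a}(T>k+n),$$
Fatou's lemma shows that the lower limit is at least $t^m$. Let $t\uparrow c_a$. ∎

## 5. Characterization of first-order asymptotic optimality

### 5.1. The procedure $\widehat T_\alpha^W$

The next two propositions are proved in the Appendix. The first bounds the delay of the rule with a deadline.

**Proposition 5.1.** *Under CP, D1 and D2 at $(w,a)$,*
$$\limsup_{\alpha\to0}b^{-r}\mathcal R^r_{w,a}(\widehat T_\alpha^W)\le c_a^r.$$

The second makes no assumption on the model. It provides one mixture likelihood ratio that, under every alternative, is likely to be large whenever a rule from a given family has stopped.

**Proposition 5.2.** *Let the prior be fixed and let $\tau_i\in\mathbb C(e^{-i})$, $i\ge1$, be any rules. There is a countably supported $W$ such that, for all $a\in\mathcal A$, $k\ge0$ and integers $i,s,n\ge1$,*
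$$\mathsf P_{k,a}\big(\ell_{k,n}+h(k+n)<i-s-\rho\big)\le\mathsf P_{k,a}(\tau_i>k+n)+4e^{-s},\tag{5.1}$$
*where $\rho=|\log\min_{\mathcal B}p_{\mathcal B}|+2\log[(i+1)(s+1)(k+2)(n+1)]$.*

**Theorem 5.1.** *Assume CP. Let $r>0$ and let $\mathcal E$ be any set of pairs $(w,a)$. The following are equivalent.*

*(i) Some family $T_\alpha\in\mathbb C(\alpha)$ is $r$-optimal at every pair in $\mathcal E$.*

*(ii) For some $W$, the family $\widehat T^W_\alpha$ is $r$-optimal at every pair in $\mathcal E$.*

*(iii) For some $W$, conditions D1 and D2 hold at every pair in $\mathcal E$.*

*Every $W$ satisfying (iii) satisfies (ii). When the statements hold, $W$ can be chosen countably supported.*

*Proof.* Assume (iii). Theorem 4.1, Proposition 5.1 and the inequality $\mathcal R^m\le(\mathcal R^r)^{m/r}$ give (ii) with the same $W$. Statement (ii) implies (i) by Lemma 2.1.

Now assume (i), and let $W$ be given by Proposition 5.2 for $\tau_i=T_{e^{-i}}$. Fix $(w,a)\in\mathcal E$ and put $Y_\alpha=(T_\alpha-\nu)^+/b$. Using (3.2) with $m=r/2$ and $m=r$, we get $\mathsf E_{w,a}(Y_\alpha^{r/2}-c_a^{r/2})^2\to0$. Hence
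$$\mathsf E_{w,a}|Y_\alpha^r-c_a^r|\to0.\tag{5.2}$$
In particular $(T_\alpha-k)^+/b\to c_a$ in $\mathsf P_{k,a}$-probability whenever $w_k>0$. In the first two steps we fix such a $k$ and an $\varepsilon\in(0,I_a)$.

*Step 1: the left tail of $\ell$.* In (5.1) take $i=\lfloor(I_a+\mu-\varepsilon)n\rfloor$ and $s=\lceil\sqrt n\,\rceil$, and let $n\to\infty$. The limit of $n/i$ exceeds $c_a$, so the right side tends to zero. Since $s+\rho=o(n)$ and $h(k+n)=\mu n+o(n)$,
$$\mathsf P_{k,a}\big(\ell_{k,n}<(I_a-2\varepsilon)n\big)\to0.\tag{5.3}$$

*Step 2: the right tail of $\lambda$.* Let $F_n=\{\lambda_{k,n}\ge(I_a+2\varepsilon)n\}$. Suppose that $\mathsf P_{k,a}(F_n)\ge\eta>0$ for infinitely many $n$. For these $n$ set $\alpha=e^{-(I_a+\mu+\varepsilon)n}$, and let $T'$ equal $k+n$ on $F_n$ and $\infty$ otherwise. By Markov's inequality, for large $n$,
$$\mathsf{PFA}(T')\le e^{-h(k+n)-(I_a+2\varepsilon)n}\le\alpha/2.$$
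Thus $T''=\min\{T_{\alpha/2},T'\}\in\mathbb C(\alpha)$. On $\{\nu=k\}\cap F_n$ its delay is at most $n=c'b$, where $c'=1/(I_a+\mu+\varepsilon)<c_a$. Elsewhere its delay is at most that of $T_{\alpha/2}$. By (5.2),
$$b^{-r}\mathcal R^r_{w,a}(T'')\le c_a^r-w_k\eta\,\big(c_a^r-(c')^r\big)+o(1),$$
which contradicts the first relation in (3.2). Therefore $\mathsf P_{k,a}(F_n)\to0$.

Steps 1 and 2 and inequality (2.3) show that $\lambda_{k,n}/n$ and $\ell_{k,n}/n$ both converge to $I_a$ in $\mathsf P_{k,a}$-probability. Summing over $k$ with weights $w_k$ gives D1.

*Step 3: condition D2.* Take $s=\lceil\kappa(r+1)j\rceil$ and $i=c_1j$, where $c_1=\lceil\kappa(r+5)\rceil+3$. If $h(k+n)<j$, then $k+2$ and $n+1$ are at most $d(j)\le e^{\kappa j}$. So $\rho\le4\kappa j+O(\log j)$, and $i-s-\rho\ge2j$ for large $j$, uniformly over such $k$ and $n$. By (5.1) and (3.4), the sum in D2 is at most
$$\sum_{n\ge Kj}n^{r-1}\mathsf P_{w,a}(\tau_i-\nu>n)+4e^{-s}\sum_{1\le n<d(j)}n^{r-1}\le Cj^r\,\mathsf E_{w,a}\big(c_1^rY^r_{e^{-i}}-K^r\big)^++Ce^{-\kappa j}.$$
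For $K\ge c_1c_a$ this is $o(j^r)$ by (5.2). Hence (iii) holds. ∎

The criterion simplifies in two important cases.

**Corollary 5.1.** *Assume CP.*

*(i) If $\mu>0$, then D1 alone makes $\widehat T^W_\alpha$ $r$-optimal for every $r>0$. Consequently, if an $r$-optimal family exists on $\mathcal E$ for one $r>0$, then a single family is $r$-optimal on $\mathcal E$ for all $r>0$.*

*(ii) If $\Theta$ is countable, an $r$-optimal family exists on $\mathcal E$ if and only if D1 and D2 hold there with $\lambda$ in place of $\ell$. In that case $\widehat T^W_\alpha$ is $r$-optimal on $\mathcal E$ for every $W$ that charges all points.*

*Proof.* (i) For $K>2/\mu$ and large $j$, every term of the sum in D2 is zero.

(ii) If $W$ charges $\theta$, then $\ell_{k,n}\ge\lambda_{k,n}-C$. Together with (2.3), this shows that the conditions for $\lambda$ imply D1 and D2. Conversely, suppose that D2 holds for some $W$, and take an integer $c>\kappa r+1$. By (2.3),
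$$\mathsf P_{k,a}(\lambda_{k,n}<j)\le\mathsf P_{k,a}(\ell_{k,n}<cj)+e^{-(c-1)j}.$$
Condition D2 at level $cj$ and (3.1) now give D2 for $\lambda$. Apply Theorem 5.1. ∎

### 5.2. The procedure $T_A^W$

For conditional risks, the deadline and the moment assumption can both be removed if the endpoint $m=r$ is given up. Section 7.3 shows that the endpoint can indeed be lost.

**Theorem 5.2.** *Let the prior be fixed, with $h(n)/n\to\mu<\infty$. Suppose that some family is $r$-optimal on a set $\mathcal E$ of pairs $(\delta_k,a)$. Then there is a countably supported $W$ such that $T^W_{1/\alpha}$ is $m$-optimal on $\mathcal E$ for every $0<m<r$.*

*Proof.* Take $W$ as in the preceding converse, fix $(\delta_k,a)\in\mathcal E$, and put $Y=(T^W_{1/\alpha}-k)^+/b$. Step 1 did not use (3.1). So (5.3) and (2.2) give $(Y-c_a)^+\to0$ in probability.

For an integer $n=tb$ with $t\ge1$, take
$$s=\lceil r\log(n+1)\rceil,\qquad i=\lceil2b+(2r+4)\log(n+1)\rceil.$$
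Then $i-s-\rho\ge b+|\log\pi_k|$ for large $b$, uniformly in $t$. By (2.2), (5.1) and Markov's inequality for the delay of $\tau_i$,
$$\mathsf P_{k,a}(Y>t)\le C(i/n)^r+4n^{-r}\le C\Big(\frac{1+\log t}{t}\Big)^r.$$
Thus, for small $\alpha$, the variables $Y$ are bounded in $L^{m'}$ for every $m'<r$. It follows that $\limsup\mathsf E_{k,a}Y^m\le c_a^m$ for $m<r$. The matching lower bound is part of the hypothesis. ∎

## 6. Asymptotic optimality for general priors and random information rates

In this section the prior may depend on $\alpha$ and need not have a tail exponent. Fix $a$, $W$ and $0<m\le r$. Let $\psi(1)=1$, and let $\psi(n)/n^\gamma$ be nondecreasing for some $\gamma>0$. Let $I$ be a random variable in $(0,\infty)$ with $\mathsf EI^{-r/\gamma}<\infty$. The conditions at $k$ are:

**G1.** *$\limsup_n\mathsf P_{k,a}(\lambda_{k,n}\ge x\psi(n))\le\mathsf P(I\ge x)$ for all $x>0$.*

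**G2.** *$\limsup_n\mathsf P_{k,a}(\ell_{k,n}\le x\psi(n))\le\mathsf P(I\le x)$ for all $x>0$.*

**G3.** *$\lim_{K}\limsup_j\,j^{-r}\sum_{n\ge Kj}n^{r-1}\mathsf P_{k,a}(\ell_{k,n}<\psi(j))=0$.*

A condition holds *uniformly* if it holds with $\sup_k$ inserted after $\limsup$. Conditions G1 and G2 are satisfied when both normalized LLRs converge in distribution to $I$.

For a nonincreasing real sequence $y=(y_n)$ and $x>0$, define
$$t_y(x)=\min\{n\ge1:x\psi(n)\ge y_n\},\qquad j(y)=t_y(1),\qquad M(y)=\mathsf E\,t_y(I)^m.$$
Put
$$y^{(k)}_n=b+|\log\pi_k|-h(k+n),\qquad j_k=j(y^{(k)}),\qquad M_k=M(y^{(k)}),\qquad\overline M=\sum_k\pi_kM_k.$$

**Theorem 6.1.** *(i) If G1–G3 hold at $k$ and $1+|\log\pi_k|=o(j_k^\gamma)$ as $\alpha\to0$, then*
$$\inf_{T\in\mathbb C(\alpha)}\mathcal R^m_{\delta_k,a}(T)\sim M_k\sim\mathcal R^m_{\delta_k,a}(T^W_{1/\alpha}).\tag{6.1}$$

*(ii) Let G1–G3 hold uniformly, and let $\overline M$ be finite and tend to infinity. If*
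$$\sum_k\pi_kM_k\min\{1,\alpha/\Pi_k\}=o(\overline M),\tag{6.2}$$
*then*
$$\inf_{T\in\mathbb C(\alpha)}\mathcal R^m_{\pi,a}(T)\sim\overline M\sim\mathcal R^m_{\pi,a}(T^W_{1/\alpha}).\tag{6.3}$$
*If (6.2) fails, so does the first relation in (6.3).*

*(iii) Let the prior be fixed, with $\sum_k\pi_k|\log\pi_k|^{m/\gamma}<\infty$. Let G1 hold at each $k$, and let G2 and G3 hold uniformly. Then (6.1) holds for every $k$, and (6.3) holds.*

*Proof.* By (2.2), (3.4) and Lemma A.2(a),(b), for $A\le2/\alpha$ and any $\varepsilon>0$,
$$\mathsf E_{k,a}[(T_A^W-k)^+]^m\le(1+\varepsilon)M_k+C_\varepsilon.\tag{6.4}$$
The constant does not depend on $\alpha$ or the prior. It does not depend on $k$ if G2 and G3 hold uniformly.

(i) The assumption gives $j_k\to\infty$, so $M_k\to\infty$. By the definition of $j_k$,
$$b-h(k)\ge y^{(k)}_{j_k-1}-|\log\pi_k|>(j_k-1)^\gamma-|\log\pi_k|\to\infty.$$
Hence $\mathsf P_\infty(T^W_{1/\alpha}\le k)\to0$ by (2.1), and (6.4) gives the upper bound.

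For the lower bound put $y_n=b-h(k+n)$, and apply (4.1) with $z=y_n-(m+3)\log(n+1)$. The subtracted term equals $(n+1)^{-m-3}$. Summing against $\Delta_n$ and using Lemma A.2(c), we obtain
$$\mathsf E_{k,a}[(T-k)^+]^m\ge(1-\varepsilon)M(y)-C_\varepsilon,\qquad T\in\mathbb C(\alpha).\tag{6.5}$$
Lemma A.2(a) with $s=|\log\pi_k|$ shows that $M(y)\sim M_k$.

(ii) The upper bound follows by averaging (6.4). For the lower bound let $T\in\mathbb C(\alpha)$, and apply (4.2) with $z=z_{k,n}=y^{(k)}_n-(m+3)\log(n+1)$. For each $n$, at most $n$ values of $k$ satisfy $k<T\le k+n$, and for these $\Pi_{k+n}\le\Pi_T$. Therefore
$$\sum_k\pi_ke^{z_{k,n}}\mathsf P_\infty(k<T\le k+n)=\frac{\sum_k\Pi_{k+n}\mathsf P_\infty(k<T\le k+n)}{\alpha(n+1)^{m+3}}\le\frac n{(n+1)^{m+3}}.$$
Multiply (4.2) by $\pi_k\Delta_n$ and sum over $k\ge0$ and $1\le n<Kj_k$, with $K$ from Lemma A.2(c). By (2.1) and $(Kj_k)^m\le C_\varepsilon M_k$,
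$$\mathcal R^m_{\pi,a}(T)\ge(1-\varepsilon)\overline M-C_\varepsilon-C_\varepsilon\sum_k\pi_kM_k\min\{1,\alpha/\Pi_k\}.$$
This proves (6.3) under (6.2).

If (6.2) fails, then for some $\eta\in(0,1/2)$ its left side exceeds $2\eta\overline M$ along a sequence $\alpha\to0$. Let $u=\min\{k:\Pi_k\le\alpha/\eta\}$. The terms with $k<u$ contribute at most $\eta\overline M$, so $\sum_{k\ge u}\pi_kM_k\ge\eta\overline M$. Independently of the data, use $\min\{T^W_{2/\alpha},u\}$ with probability $\eta/2$, and use $T^W_{2/\alpha}$ otherwise. This rule lies in $\mathbb C(\alpha)$. Its first branch has no delay when $\nu\ge u$, so by (6.4) its risk is at most $(1-\eta^2/2+o(1))\overline M$.

(iii) For a fixed prior $j_k\to\infty$, so (i) applies at each $k$. Since $y^{(k)}\le y^{(0)}+|\log\pi_k|$, Lemma A.2(a) gives
$$M_k\le2M_0+C(1+|\log\pi_k|^{m/\gamma}).$$
Thus $\overline M$ is finite, $\overline M\ge\pi_0M_0\to\infty$, and
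$$\sum_{k\ge k_0}\pi_kM_k\le\big(2\Pi_{k_0}/\pi_0+o(1)\big)\overline M.$$
Average (6.4) over all $k$, sum (6.5) over $k<k_0$ with weights $\pi_k$, and let $k_0\to\infty$. ∎

**Remark 6.1.** Take $\psi(n)=n$, $\gamma=1$, and a prior as in (iii) with $h(n)/n\to\mu$. Dominated convergence gives
$$M_k\sim\overline M\sim b^m\,\mathsf E(I+\mu)^{-m}.$$
For constant $I$, condition $\mathbf C_1$ implies G1, and (3.3) implies G2 and G3 uniformly. The upper bounds apply to any threshold $A$ after replacing $b$ by $\log A$. For fixed priors, Theorem 5.1 of [12] is therefore a special case.

Part (ii) also covers priors excluded there. Let the prior be geometric with parameter $\alpha^s$, $s>0$. Then $M_k$ does not depend on $k$, and (6.2) follows from $\sum_k\pi_k\min\{1,\alpha/\Pi_k\}\le\alpha(1+b)$. The minimal average risk is asymptotic to $((1+s)b)^m\,\mathsf EI^{-m}$.

## 7. Examples

All three examples use the model
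$$X_i(n)=\theta_ig_n\mathbf 1\{n>\nu,\ i\in\mathcal B\}+\xi_i(n).$$
The $\xi_i(n)$ are independent standard normal variables. The gain $g_n$ is observed together with $\mathbf X(n)$, is independent of the noise, and is not affected by the change. In the first two examples $\Theta=(\mathbb R\setminus\{0\})^N$ and $W$ is standard normal.

Put $Q=\sum_{t=k+1}^{k+n}g_t^2$ and $Z_i=\sum_{t=k+1}^{k+n}g_tX_i(t)$. Then
$$\lambda_{k,n}=\sum_{i\in\mathcal B}\Big(\theta_iZ_i-\frac{\theta_i^2Q}2\Big),\qquad\ell_{k,n}\ge\log p_{\mathcal B}+\frac12\sum_{i\in\mathcal B}\Big(\frac{Z_i^2}{1+Q}-\log(1+Q)\Big).$$
Given the gains, $Z_i$ is $\mathcal N(\theta_iQ,Q)$ for $i\in\mathcal B$. If $Q\to\infty$ in probability, these formulas and (2.3) show that $\lambda_{k,n}/Q$ and $\ell_{k,n}/Q$ converge in probability to $\sigma_a=\frac12\sum_{i\in\mathcal B}\theta_i^2$. A Gaussian tail bound for the events $\{|Z_i|<|\theta_i|Q/2\}$ gives a constant $c>0$ with
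$$\mathsf P_{k,a}(\ell_{k,n}<cQ\mid g)\le Ce^{-cQ}.\tag{7.1}$$

### 7.1. Signals with long interruptions

Let $g_n$ be the indicator of an epoch of a stationary renewal sequence. Suppose that its gaps $\zeta$ satisfy $\mathsf P(\zeta>t)\asymp t^{-1-u}$ with $0<u<1$. The renewal strong law gives D1 with $I_a=\sigma_a/\mathsf E\zeta$.

The wait for the first epoch has a tail of order $t^{-u}$, so $\mathsf P(Q=0)\asymp n^{-u}$. On $\{Q=0\}$ every likelihood ratio equals one. Hence $\mathbf C_2$ fails for all $r\ge1$, and $\mathsf P_{k,a}(\ell_{k,n}<j)\ge C^{-1}n^{-u}$ for every mixing measure.

For the opposite bound put $\varepsilon=1/(4\mathsf E\zeta)$. If $Q\le\varepsilon n$, then either the first wait or the sum of the next $\lfloor\varepsilon n\rfloor$ gaps exceeds $n/2$. Truncation at $n$ and Chebyshev's inequality give
$$\mathsf P(Q\le\varepsilon n)\le Cn^{-u}+n\mathsf P(\zeta>n)+16n^{-1}\mathsf E[\zeta^2;\zeta\le n]\le Cn^{-u}.$$
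By (7.1), the normal mixture satisfies $\mathsf P_{k,a}(\ell_{k,n}<j)\le Cn^{-u}$ for $n\ge j/(c\varepsilon)$.

Now take the Weibull prior $h(n)=n^\beta$ with $0<\beta<1$. For each $w$, condition D2 reduces to
$$j^{-r}\sum_{Kj\le n<j^{1/\beta}}n^{r-1-u}\to0.$$
By Theorem 5.1, *an $r$-optimal family exists if and only if $r<u/(1-\beta)$*. In that range $\widehat T_\alpha^W$ is $r$-optimal at all pairs $(w,a)$. For any fixed prior with $\mu>0$, it is $r$-optimal for all $r$.

### 7.2. Onset of cointegration

Let $g_n$ be a standard Gaussian random walk started at zero. For each $k$, Donsker's theorem gives $Q/n^2\Rightarrow J=\int_0^1B_t^2\,\mathrm dt$, where $B$ is a Brownian motion. So G1 and G2 hold with $\psi(n)=n^2$ and the nondegenerate limit $I=\sigma_aJ$.

The covariance matrix of $(g_{k+1},\dots,g_{k+n})$ dominates $(\min\{t,t'\})_{t,t'\le n}$. The $i$th largest eigenvalue of the latter is
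$$\Big(4\sin^2\frac{(2i-1)\pi}{4n+2}\Big)^{-1}\ge\frac{n^2}{16i^2}.$$
For integers $p\ge1$ and $n\ge2p$, the variable $Q$ therefore stochastically dominates $n^2\chi^2_{2p}/(64p^2)$. Thus $\mathsf P(Q\le xn^2)\le C_px^p$, and $J$ has negative moments of all orders. By (7.1),
$$\mathsf P_{k,a}(\ell_{k,n}<j^2)\le\mathsf P(cQ<j^2)+C\mathsf Ee^{-cQ}\le C_p(j/n)^{2p},$$
which gives G3 for every $r$. For any fixed prior with $h(n)=o(n^2)$, and for all $k$, $a$ and $m>0$, Theorem 6.1(i) yields
$$\inf_{T\in\mathbb C(\alpha)}\mathcal R^m_{\delta_k,a}(T)\sim\Big(\frac{|\log\alpha|}{\sigma_a}\Big)^{m/2}\mathsf EJ^{-m/2}\sim\mathcal R^m_{\delta_k,a}(T^W_{1/\alpha}).$$

### 7.3. A prior without moments

Let $N=1$ and let $\theta\ne0$ be known. Take $\Pi_n=1/\log(n+e)$, so that $\mu=0$. Let $g_n=\mathbf 1\{n>D\}$, where $D$ is revealed with the first observation and $\mathsf P(D\ge n)=n^{-2}$ for $n\ge1$. The weak law holds with $I_a=\theta^2/2$.

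Consider the rule that stops at time 1 if $D>(2/\alpha)^{1/2}$ and otherwise uses $T_{2/\alpha}^W$. It lies in $\mathbb C(\alpha)$. When $\nu=0$, we have $T^W_{2/\alpha}\le D+U$, where $U$ is the passage time over $b+\log(2/\pi_0)$ of a Gaussian random walk with drift $I_a$. Also
$$\mathsf EU^2\sim(b/I_a)^2,\qquad \mathsf E[D^2;D\le(2/\alpha)^{1/2}]=O(b).$$
By Minkowski's inequality and Theorem 4.1, this rule is $2$-optimal at $(\delta_0,a)$.

On the other hand, $S_W(n)=\log(n+e)-1$ for $n\le D$. Both $T^W_{1/\alpha}$ and $\widehat T^W_\alpha$ are therefore at least $\min\{D,e^{1/\alpha}\}$, whose second moment has order $1/\alpha$. So the moment assumption cannot be deleted from Theorem 5.1, and Theorem 5.2 does not extend to $m=r$.

## 8. Discussion and remarks

1. Condition D2 ignores all sample paths except those on which the evidence stays below $j$ for a time much longer than $j$. It also ignores times at which the prior tail is at most $e^{-j}$. This is why an exponential prior tail removes the need for a rate in the law of large numbers.

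2. Paper [12] allows priors depending on $\alpha$ and defines $\mu$ by letting first $n\to\infty$ and then $\alpha\to0$. That limit alone does not determine the delay. Suppose the prior has hazard $\varrho_1$ up to time $b^2$ and hazard $\varrho_2$ afterwards. Then $\mu=|\log(1-\varrho_2)|$, whereas Theorem 6.1(i) gives the denominator $I_a+|\log(1-\varrho_1)|$. The quantities $M_k$ and $\overline M$ account for this effect. For the average risk under such priors, we require G1 uniformly in $k$, which is not among the assumptions of [12].

3. Necessity of the model conditions is proved only for relation (3.2). Conditions G1–G3 are not claimed to be necessary. The mixing measure in the converse comes from an existence argument, so in applications one checks D1 and D2 for a convenient $W$. We have not treated the Shiryaev–Roberts rule or the integrated risk of [12].

## Appendix: Auxiliary lemmas and proofs

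We use Ekeland's principle [1] in the following form. If $\Phi$ is continuous and bounded above on a nonempty complete metric space, and $\eta>0$, then there is a point $x$ with $\Phi(x')\le\Phi(x)+\eta\operatorname{dist}(x,x')$ for all $x'$.

**Lemma A.1.** *Let $(L_a)_{a\in\mathcal A}$ be any nonempty family of probability densities with respect to a probability $\mathsf P$. Let $q\ge0$, $\mathsf Eq\le1$ and $0<\delta<1$. There is a countably supported probability $V$ on $\mathcal A$ such that $L_V=\sum_aV(a)L_a$ satisfies*
$$\mathsf E[L_a;L_V<\delta q]\le4\delta\qquad\text{for every }a\in\mathcal A.$$

*Proof.* The countably supported probabilities form a closed subset of $\ell^1(\mathcal A)$. On this set define
$$\Phi(V)=\mathsf E[q\log(\delta+L_V/q);q>0].$$
Then $\log\delta\le\Phi\le1$, and $\Phi$ is Lipschitz with constant $1/\delta$. Choose $V$ by Ekeland's principle with $\eta=1/2$.

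For $a\in\mathcal A$ and $0<t<1$, let $V_t$ be the mixture of $V$ and the point mass at $a$, with weights $1-t$ and $t$. It lies within distance $2t$ of $V$, so $\Phi(V_t)-\Phi(V)\le t$. The difference quotients of the integrand are bounded by $|L_a-L_V|/\delta$. Letting $t\downarrow0$ gives
$$\mathsf E\Big[\frac{qL_a}{\delta q+L_V};q>0\Big]\le1+\mathsf E\Big[\frac{qL_V}{\delta q+L_V};q>0\Big]\le2.$$
On $\{L_V<\delta q\}$ we have $q>0$ and $q/(\delta q+L_V)>1/(2\delta)$. The assertion follows. ∎

**Lemma A.2.** *In the setting of Section 6, the following hold for each $\varepsilon>0$ and every nonincreasing sequence $y$. The constants do not depend on $y$, nor on $k$ when the conditions used hold uniformly.*

*(a) $C^{-1}j(y)^m\le M(y)\le Cj(y)^m$, and for $s\ge0$,*
$$M(y)\le M(y+s)\le(1+\varepsilon)M(y)+C_\varepsilon(1+s^{m/\gamma}).$$

*(b) Under G2 and G3,*
$$1+\sum_{n\ge1}\Delta_n\mathsf P_{k,a}(\ell_{k,n}<y_n)\le(1+\varepsilon)M(y)+C_\varepsilon.$$

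*(c) Under G1 there is an integer $K=K_\varepsilon$ such that*
$$\sum_{1\le n<Kj(y)}\Delta_n\mathsf P_{k,a}\big(\lambda_{k,n}+(m+3)\log(n+1)<y_n\big)\ge(1-\varepsilon)M(y)-C_\varepsilon.$$

*Proof.* For $n\ge1$, the inequality $t_y(x)>n$ is equivalent to $x\psi(n)<y_n$. Since $\psi(\lceil cn\rceil)\ge c^\gamma\psi(n)$ for $c\ge1$,
$$t_y(c^{-\gamma}x)\le c\,t_y(x)+1.\tag{A.1}$$
We also use $(v+v')^m\le(1+\varepsilon)v^m+C_\varepsilon(v')^m$ for $v,v'\ge0$.

(a) Put $\xi=2\max\{1,I^{-1/\gamma}\}$, so that $\mathsf E\xi^m<\infty$. By (A.1),
$$t_y(I)\le\xi\,j(y),\qquad j(y)\le2\max\{1,I^{1/\gamma}\}\,t_y(I).$$
This proves the first assertion. Next let $c>1$. If $n\ge c\,t_y(x)$ and $(1-c^{-\gamma})xn^\gamma\ge s$, then $x\psi(n)\ge y_n+s$. Hence
$$t_y(x)\le t_{y+s}(x)\le c\,t_y(x)+1+C_c(s/x)^{1/\gamma}.$$
Put $x=I$, take $c$ close to one, and take $m$th moments.

(b) Fix $c>1$ and $\eta>0$. There is an $n_0$ such that, for $n\ge n_0$ and all real $z$,
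$$\mathsf P_{k,a}(\ell_{k,n}<z)\le\mathsf P(c^{-\gamma}I\psi(n)<z)+\eta.\tag{A.2}$$
To see this, take a finite geometric grid with ratio $c^{\gamma/2}$, such that $I$ lies strictly between its endpoints with probability above $1-\eta/2$. Apply G2 at each grid point and use monotonicity in $z$.

For $n\ge j$ we have $\Delta_n\le Cj^{m-r}n^{r-1}$. So G3 provides $K$ and $j_0$ such that
$$\sum_{n\ge Kj}\Delta_n\mathsf P_{k,a}(\ell_{k,n}<\psi(j))\le\varepsilon j^m,\qquad j\ge j_0.$$
Take $j=\max\{j(y),j_0\}$. Then $y_n\le\psi(j)$ for $n\ge j$. Using (A.2) for $n_0\le n<Kj$, we bound the left side of (b) by
$$n_0^m+\eta(Kj)^m+\mathsf E\,t_y(c^{-\gamma}I)^m+\varepsilon j^m.$$
Choose $\eta=\varepsilon K^{-m}$ and $c$ close to one. Then (A.1) and $j^m\le j_0^m+CM(y)$ prove (b), after rescaling $\varepsilon$.

(c) Since $\log n=o(\psi(n))$, condition G1 remains true after adding $(m+3)\log(n+1)$ to $\lambda_{k,n}$. The same grid argument gives, for $n\ge n_0$ and all real $z$,
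$$\mathsf P_{k,a}\big(\lambda_{k,n}+(m+3)\log(n+1)<z\big)\ge\mathsf P(c^\gamma I\psi(n)<z)-\eta.$$
With $j=j(y)$, the left side of (c) is therefore at least
$$\mathsf E\min\{t_y(c^\gamma I),Kj\}^m-n_0^m-\eta(Kj)^m.$$
As $t_y(c^\gamma I)\le\xi j$, the first term is at least $\mathsf E\,t_y(c^\gamma I)^m-j^m\mathsf E[\xi^m;\xi>K]$. By (A.1), $t_y(I)\le c\,t_y(c^\gamma I)+1$. Choose $K$ large, then $\eta$ small and $c$ close to one, and use (a). ∎

*Proof of Proposition 5.1.* Write $T=\widehat T^W_\alpha$ and $Y=(T-\nu)^+/b$, and let $b\ge1$. The law of $\nu$ does not depend on $\alpha$. Thus D1 and (2.2), applied with $n=\lfloor tb\rfloor$, give $\mathsf P_{w,a}(Y>t)\to0$ for each $t>c_a$. It remains to prove that
$$\lim_{L\to\infty}\limsup_{\alpha\to0}\mathsf E_{w,a}(Y^r-L)^+=0.\tag{A.3}$$

Let $d=d(b+\log2)$, so that $T\le d\le e^{2\kappa b}$ by (3.1). Put
$$c_2=2\kappa(r+1)+1,\qquad H=\{k<d:\pi_k<e^{-c_2b}\}.$$
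If $w=\delta_k$, then $w(H)=0$ for small $\alpha$. If $w=\pi$, then $w(H)\le de^{-c_2b}$. In both cases, for small $\alpha$,
$$\mathsf E_{w,a}[Y^r;\nu\in H]\le d^{r+1}e^{-c_2b}\le e^{-b}.$$

Let $j=\lceil(c_2+2)b\rceil$. Suppose that $\nu\notin H$ and $T>\nu+n$. Then $\nu+n<d$, which gives $h(\nu+n)<j$ and $|\log\pi_\nu|\le c_2b$. By (2.2) we also have $\ell_{\nu,n}<j$. Hence (3.4) yields
$$\mathsf E_{w,a}\big[(Y^r-(Kj/b)^r)^+;\nu\notin H\big]\le\frac C{j^r}\sum_{n\ge Kj}n^{r-1}\mathsf P_{w,a}\big(\ell_{\nu,n}<j,\ h(\nu+n)<j\big).$$
Since $j/b$ is bounded, D2 implies (A.3). ∎

*Proof of Proposition 5.2.* For each $(i,s,k,n)$ put
$$q=e^{i-h(k+n)}\mathbf 1\{\tau_i\le k+n\}.$$
By (2.1), $\mathsf E_\infty q\le1$. Apply Lemma A.1 on $\mathcal F_{k+n}$ to the densities $L_a(k,k+n)$, with $\delta=e^{-s}$. Call the resulting measure $V_{i,s,k,n}$.

With $u_x=1/(x(x+1))$, let $W$ be the $\Theta$-marginal of the countably supported probability
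$$\sum_{i,s,n\ge1,\ k\ge0}u_i\,u_s\,u_{k+1}\,u_n\,V_{i,s,k,n}.$$
Since $u_x\ge(x+1)^{-2}$, we have $\Lambda_W(k,k+n)\ge e^{-\rho}L_{V_{i,s,k,n}}$. If $\tau_i\le k+n$ and $\ell_{k,n}+h(k+n)<i-s-\rho$, it follows that $L_{V_{i,s,k,n}}<e^{-s}q$. By Lemma A.1, this event has $\mathsf P_{k,a}$-probability at most $4e^{-s}$ for every $a$. This proves (5.1). ∎
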